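# How Many Generators Does a Dataset Need? A Volume Law for Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Data with $K$ connected components cannot be represented by fewer than $K$ continuous generators. We show that generators with bounded derivatives face a second limit, which is set by volume. Our main result is a sharp inequality: if an $L$-Lipschitz map sends a standard Gaussian of any dimension to a density $\rho$ on any $d$-dimensional manifold, then $\int\rho^2\ge(4\pi L^2)^{-d/2}$. No assumption on curvature or topology is needed, and $L$ can be replaced by an average of the Jacobian. No such bound holds for any Rényi entropy of order below two. It follows that an ensemble must grow in proportion to the volume of the data, even when the data is connected and has no bottleneck. We extend this to generators that only stay near the data, and we show that the smallest exact ensemble has $(1+o(1))\,\mathrm{vol}/(2\pi L^2)^{d/2}$ members as $L\to0$. Truncating the latent space escapes the volume bound and can be exponentially better than using an ensemble.

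## 1 Introduction

Generative networks produce samples by applying a continuous map to Gaussian noise. Luzi, Balestriero and Baraniuk [1] proved that such a network has irreducible error on disconnected data. They compared two remedies, truncating the latent space and using an ensemble, and argued for an ensemble with one generator per component. Their optimality theorem assumes that each component can be produced by one generator. This leaves open how many generators a dataset actually needs.

We study this question for generators with bounded derivatives. The natural guess is that one generator suffices for each well-connected piece of the data. A curved manifold can have enormous volume, small diameter and no bottleneck, and a latent space of very high dimension would seem to have room to cover it.

We prove that this guess is wrong. On every $d$-dimensional manifold, two independent samples of an $L$-Lipschitz generator nearly coincide at least as often as two samples of $\mathcal N(0,L^2I_d)$. Extra latent dimensions do not help, and neither does the shape of the manifold. The cause is topological: a Borsuk–Ulam theorem forces distant latent points to have the same image.

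Our contributions are the following.

- We prove a sharp collision inequality for generators on arbitrary manifolds (Section 3.2) and show that order two is the exact threshold for such an entropy bound (Section 3.3). We also prove a version at finite resolution, in which neither the data nor the samples need to lie on a manifold (Section 3.4).

- We deduce that the size of an ensemble must be proportional to the volume of the data, and that smaller ensembles have irreducible error (Section 4.1). We find the optimal size asymptotically, and attain it with members that almost all differ only in a bias vector (Section 4.2).

- We give connected data on which one truncated generator does the work of exponentially many ensemble members (Section 4.3).

All proofs are in the supplementary material.

## 2 Background and Related Work

### 2.1 Generators and ensembles

Let $\gamma_\ell$ be the standard Gaussian measure on $\mathbb R^\ell$, and let $Z,Z'\sim\gamma_\ell$ be independent. A *generator* is a locally Lipschitz map $G:\mathbb R^\ell\to\mathbb R^p$, and $P_G$ is the law of $G(Z)$. The latent dimension $\ell$ is arbitrary throughout. An *ensemble* of size $M$ is a mixture $\sum_{j=1}^M w_jP_{G_j}$ with positive weights. It is $L$-Lipschitz if every $G_j$ is. Conditional GANs and Gaussian mixture GANs are ensembles with shared parameters [1], so our lower bounds cover them.

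We write $\omega_d$ for the volume of the unit ball of $\mathbb R^d$, and $\Phi$ for the normal distribution function, applied coordinatewise. The letter $C$ denotes universal constants.

### 2.2 Limits on what generators can represent

**Separated modes.** Quantitative forms of the obstruction in [1] are given by Tanielian et al. [2], Salmona et al. [3], Issenhuth et al. [4] and Tam et al. [5]. They use isoperimetric and Poincaré inequalities, and they detect gaps, bottlenecks or large spread in the data. Our bounds require none of these features.

**Manifolds and diversity.** Mixtures of generators have been proposed for data on a manifold or a union of manifolds [6, 7]. Arora, Risteski and Zhang [8] measured the diversity of trained GANs by counting near-duplicate samples. Their statistic is the one that we bound.

**Waist inequalities.** The closest mathematical work is Gromov's waist theorem [9]; see [10] for a complete proof.

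> **(W)** If $\ell\ge d$ and $F:\mathbb R^\ell\to\mathbb R^d$ is continuous, there is $y$ such that, for all $a>0$, the $a$-neighborhood of $F^{-1}(y)$ has Gaussian measure at least $\gamma_d(B(0,a))$.

Karasev and Volovikov [11] extended the spherical form of this theorem to manifold targets. For a Lipschitz generator, these results give one point where the output density is high. This already bounds the volume of an exactly uniform output, and for a flat target it implies the Lipschitz case of Theorem 1. On a curved target the neighborhood of that point may hold only a tiny share of the collisions. In hyperbolic space it yields $\int\rho^2\gtrsim L^{-2d}$ for large $L$, whereas we obtain $L^{-d}$. One heavy fiber also gives no control of the average Jacobian.

Combining Borsuk–Ulam with integral geometry is a classical way to measure the zero set of an odd map; see Guth's survey [12]. We apply that idea to pairs of independent latent vectors, using the following case of a theorem of Conner and Floyd [13, Theorem 33.1].

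> **(BU)** If $\mathcal M$ is a smooth $d$-manifold and $f:S^d\to\mathcal M$ is continuous and null-homotopic, then $f(\theta)=f(-\theta)$ for some $\theta$.

## 3 A generator cannot spread its samples over a large manifold

### 3.1 Manifold data model

A *manifold* means a smooth embedded submanifold of some $\mathbb R^p$, without boundary and of positive dimension. It need not be compact. By Nash's embedding theorem, this includes every Riemannian manifold. Densities are taken with respect to Riemannian volume.

**Definition 1 (Manifold data model).** The data distribution $P_{\mathcal X}$ has a smooth positive density on a disjoint union $\mathcal X$ of compact connected manifolds $\mathcal X_1,\dots,\mathcal X_K$, of dimensions $d_1,\dots,d_K$. If $\rho_k$ is the density of the data conditioned on $\mathcal X_k$, the *effective volume* of $\mathcal X_k$ is $V_k=1/\int\rho_k^2$.

This is a smooth version of the data model of [1]. When $\rho_k$ is uniform, $V_k=\mathrm{vol}(\mathcal X_k)$.

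### 3.2 The collision inequality

If $G$ takes values in a $d$-dimensional manifold, its Jacobian $DG$ has rank at most $d$. Define its *stretch* by
$$s(z)=\|DG(z)\|_F/\sqrt d ,$$
where $\|\cdot\|_F$ is the Frobenius norm. If $G$ is $L$-Lipschitz, then $s\le L$.

**Theorem 1 (Collision inequality).** *Let $G$ be a generator with values in a $d$-dimensional manifold $\mathcal M$, and suppose that $P_G$ has a density $\rho\in L^2(\mathcal M)$. Then*
$$\mathbb E\big[\rho(G(Z))\,s(Z)^d\big]\ \ge\ (4\pi)^{-d/2}. \tag{1}$$
*In particular, if $G$ is $L$-Lipschitz, then*
$$\int_{\mathcal M}\rho^2\ \ge\ (4\pi L^2)^{-d/2}. \tag{2}$$
*Both are equalities for $G(z)=L(z_1,\dots,z_d)$.*

When $\ell=d$ and $G$ is invertible, (1) follows from the change-of-variables formula. The theorem says that this consequence of the formula survives, with the same constant, for non-invertible generators of any latent dimension.

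### 3.3 Order two is the threshold

The Rényi entropy $h_q(\rho)=\frac1{1-q}\log\int\rho^q$ is nonincreasing in $q$, and $h_1$ is the Shannon entropy. Inequality (2) gives $h_q\le\frac d2\log(4\pi L^2)$ for all $q\ge2$. In flat space there are similar bounds for smaller $q$. On manifolds there are none.

**Theorem 2.** *Let $d\ge2$ and $0<q<2$. There are $1$-Lipschitz generators with values in $d$-dimensional manifolds whose densities have arbitrarily large $h_q$.*

So the collisions in Theorem 1 may be carried by a small fraction of the samples, and an argument through Shannon entropy cannot detect them.

### 3.4 Generators that only stay near the data

Trained generators do not land exactly on a manifold, and data is noisy. The next definition allows for both.

**Definition 2.** A closed set $\mathcal X\subset\mathbb R^p$ is *$d$-dimensional at resolution $(r,D)$* if there is a continuous map $\Pi$ from the open $r$-neighborhood of $\mathcal X$ to a $d$-dimensional manifold whose fibers have diameter at most $D$.

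If $\mathcal X$ lies within distance $r$ of a $d$-manifold of reach at least $2r$, nearest-point projection gives $D=4r$. Branching and intersecting data are also covered, because a finite simplicial complex of dimension $d'$ embeds in $\mathbb R^{2d'+1}$.

**Theorem 3.** *Let $\mathcal X$ be $d$-dimensional at resolution $(r,D)$, let $L\ge r$, and set*
$$n=C\,\frac Lr\sqrt{d\log\frac{2dL}{r}}$$
*for a sufficiently large universal constant $C$. If $G$ is $L$-Lipschitz and*
$$\mathbb P\big(\mathrm{dist}(G(Z),\mathcal X)\ge r/2\big)\le \tfrac14 n^{-d-1},$$
*then*
$$\mathbb P\big(|G(Z)-G(Z')|\le D+r/2\big)\ \ge\ \tfrac12 n^{-d}.$$

Thus a sufficiently precise generator produces, in expectation, a near-duplicate pair among $O(n^{d/2})$ samples. This holds however large $\mathcal X$ is, and however large $\ell$ and $p$ are.

## 4 Ensembles of generators

### 4.1 The size of an ensemble grows with the volume

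**Theorem 4 (Volume law).**

*(i) Suppose that an ensemble of size $M$ takes values in a $d$-dimensional manifold and has density $\rho\in L^2$. Let $s_j$ be the stretch of $G_j$. Then*
$$\sum_j w_j\,\mathbb E\big[\rho(G_j(Z))\,s_j(Z)^d\big]\ \ge\ \frac{1}{M(4\pi)^{d/2}}.$$

*(ii) Under Definition 1, every $L$-Lipschitz ensemble equal to $P_{\mathcal X}$ has size*
$$M\ \ge\ \sum_{k=1}^K\left\lceil\frac{V_k}{(4\pi L^2)^{d_k/2}}\right\rceil .$$

*(iii) If $P_{\mathcal X}$ is uniform on a compact $d$-dimensional manifold, every $L$-Lipschitz ensemble $P$ of size $M$ satisfies*
$$1+\chi^2(P\,\|\,P_{\mathcal X})\ \ge\ \frac{\mathrm{vol}(\mathcal X)}{M(4\pi L^2)^{d/2}}.$$

As $L\to\infty$, part (ii) reduces to the bound $M\ge K$ that comes from connectedness. Small ensembles also have irreducible error in total variation and in the Wasserstein distance.

**Corollary 1.** *Let $\mathcal X,r,D,L,n$ be as in Theorem 3. Let $P_{\mathcal X}$ be any distribution on $\mathcal X$ that gives mass at most $m$ to every closed ball of radius $D+r$. If $M<1/(16\,m\,n^d)$, every $L$-Lipschitz ensemble $P$ of size $M$ satisfies*
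$$\mathrm{TV}(P,P_{\mathcal X})\ge\tfrac18 n^{-d-1},\qquad W_1(P,P_{\mathcal X})\ge\tfrac r{16}\,n^{-d-1}.$$

We do not claim that the exponent $d+1$ is optimal.

**Example (Connected data without bottlenecks).** Fix a closed hyperbolic surface of genus two. Its fundamental group maps onto a free group of rank two, so it has $N$-sheeted covers $\mathcal S_N$ modeled on expander graphs, for arbitrarily large $N$. These have diameter $O(\log N)$ and Cheeger constant bounded below [14]. Their area is $4\pi N$. By Theorem 4, an exact ensemble for the uniform distribution on $\mathcal S_N$ must satisfy
$$M\cdot\sum_j w_j\,\mathbb E\,s_j(Z)^2\ \ge\ N,\qquad\text{and hence}\qquad ML^2\ge N. \tag{3}$$

### 4.2 Optimal ensembles

Let $M(L)$ be the least size of an $L$-Lipschitz ensemble equal to $P_{\mathcal X}$. Each member takes values in one component, so $M(L)$ is additive over components. It therefore suffices to treat $K=1$.

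**Theorem 5.** *Under Definition 1 with $K=1$ and $d_1=d$,*
$$\lim_{L\to0}\ (2\pi L^2)^{d/2}\,M(L)=\mathrm{vol}(\mathcal X).$$
*Moreover, for every $\eta>0$ there is a fixed map $\Psi$ with the following property. For all small $L$, some exact $L$-Lipschitz ensemble of size at most $(1+\eta)M(L)$ has all but a fraction $O(L)$ of its members of the form*
$$G_j(z)=\Psi\big(b_j+h\,\Phi(z)\big),\qquad z,b_j\in\mathbb R^d,$$
*with a common scalar $h$.*

Letting $L\to0$ is the same as fixing $L$ and dilating the data. The limit does not depend on the data density. In this regime nothing is gained, to first order, from a latent dimension above $d$ or from unshared parameters beyond one bias vector. The lower bound in Theorem 5 is an application of (W).

### 4.3 Ensembles vs. truncation

A *truncation* of a generator conditions its latent vector on a measurable set. The next construction selects a member using the largest latent coordinate, as in the simplicial latent partitions of [4].

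**Theorem 6.** *Let $0<\varepsilon<1$. Every $L$-Lipschitz ensemble of size $M$ with values in a ball of radius $R$ is exactly a truncation, to a latent set of probability at least $1-\varepsilon$, of one generator with Lipschitz constant at most*
$$L+\frac{CR}{\varepsilon}\sqrt{\log\frac{2M}{\varepsilon}}.$$

Apply this to the example. By Theorem 5, the base surface has a finite exact $1$-Lipschitz ensemble. Each member has $N$ lifts to $\mathcal S_N$, and together these form an exact $1$-Lipschitz ensemble of size $O(N)$. Theorem 6 then gives one generator with $L=O(\log^{3/2}N)$ that is exact after discarding at most half of its latent space. By (3), an exact ensemble with the same $L$ needs $\Omega(N/\log^3N)$ members, which is exponential in the diameter of the data.

The practical objections to truncation raised in [1] still apply. In representational power, however, truncation can be far stronger.

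---

## Supplementary Material

## A Proofs

### Proof of Theorem 1

We draw a random $d$-sphere in latent space whose antipodal points are independent standard Gaussians. By (BU), it contains a collision. We then compute the expected number of collisions, as in the Kac–Rice formula.

Let $U\in\mathbb R^\ell$ and $V\in\mathbb R^{\ell\times(d+1)}$ have independent standard Gaussian entries. For $\theta\in S^d$, put
$$Z_\theta=\frac{U+V\theta}{\sqrt2},\qquad f(\theta)=G(Z_\theta),\qquad g(\theta)=f(\theta)-f(-\theta)\in\mathbb R^p .$$
For fixed $\theta$, the vectors $Z_\theta$ and $Z_{-\theta}$ are independent standard Gaussians, and the restriction of $V$ to $\theta^\perp$ is independent of this pair. For every $U$ and $V$, the map $f$ is Lipschitz. It is null-homotopic because it factors through $\mathbb R^\ell$.

Let $\Omega_R$ be the event that $|Z_\theta|\le R$ for all $\theta$. Write $Y=G(Z)$ and $Y'=G(Z')$. Let $Q_x$ be the orthogonal projection of $\mathbb R^p$ onto the tangent space $T_x\mathcal M$.

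**Step 1: small-distance collisions.** For every bounded measurable $b$ on $\mathbb R^\ell$ with bounded support,
$$\lim_{\epsilon\to0}\frac{\mathbb E\big[b(Z)\mathbf 1\{|Y-Y'|\le\epsilon\}\big]}{\omega_d\epsilon^d}=\mathbb E\big[b(Z)\rho(Y)\big]. \tag{4}$$
To see this, note that the image of $b\gamma_\ell$ under $G$ has a density $\rho_b$ with $|\rho_b|\le\|b\|_\infty\rho$, supported in a compact set $E\subset\mathcal M$. The ratio in (4) equals $\int\rho_b\,T_\epsilon\rho$, where
$$T_\epsilon\rho(y)=\frac1{\omega_d\epsilon^d}\int_{\mathcal M\cap B(y,\epsilon)}\rho .$$
Uniformly for $y$ near $E$, the set $\mathcal M\cap B(y,\epsilon)$ has volume $(1+o(1))\omega_d\epsilon^d$. By Schur's test, the operators $T_\epsilon:L^2(\mathcal M)\to L^2(E)$ are uniformly bounded for small $\epsilon$. They converge to the restriction map on continuous compactly supported functions, and hence on all of $L^2$. This proves (4).

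**Step 2: almost surely, $g$ has finitely many zeros.** Suppose that $g$ is $\Lambda$-Lipschitz and has at least $k$ zeros. Then
$$\liminf_{\epsilon\to0}\ \frac{\mathrm{vol}\{\theta:|g(\theta)|\le\epsilon\}}{\omega_d\epsilon^d}\ \ge\ k\Lambda^{-d}.$$
By Fubini's theorem, Fatou's lemma and (4), the left side has expectation at most $\mathrm{vol}(S^d)\int\rho^2$ on $\Omega_R$. It is therefore finite almost surely on each $\Omega_R$, and the claim follows.

**Step 3: some zero has nonzero degree.** Let the zeros be $\pm\theta_1,\dots,\pm\theta_k$, and put $x_i=f(\theta_i)=f(-\theta_i)$. The projection $Q_{x_i}$ is a chart of $\mathcal M$ near $x_i$. Choose small closed caps $B_i$ around $\theta_i$ such that the caps $\pm B_i$ are disjoint and $f(\pm B_i)$ lies in this chart. On $B_i$, the map $Q_{x_i}g$ vanishes only at $\theta_i$, so it has a local degree there.

Suppose that all these degrees are zero. By Hopf's theorem, the restriction of $Q_{x_i}g$ to $\partial B_i$ extends to a continuous, nowhere vanishing map $\tilde g_i:B_i\to T_{x_i}\mathcal M$. We may truncate its norm at the largest boundary value. Redefine $f$ on each $B_i$, within the chart, by
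$$Q_{x_i}\tilde f(\theta)=Q_{x_i}f(-\theta)+\tilde g_i(\theta),$$
and leave it unchanged elsewhere. If the caps are small, $\tilde f$ is well defined, continuous, and homotopic to $f$ along straight lines in the charts. But $\tilde f(\theta)\ne\tilde f(-\theta)$ for all $\theta$, which contradicts (BU).

Hence some zero $\theta_0$ has nonzero local degree. Put $x_0=f(\theta_0)$ and
$$J(\theta)=\big|\det\big(Q_{f(\theta)}Dg(\theta)\big)\big| .$$
Fix $\eta>0$. For a small enough cap $B$ around $\theta_0$, almost everywhere on $B\cup(-B)$ we have
$$|g|\le(1+\eta)|Q_{x_0}g|,\qquad |\det(Q_{x_0}Dg)|\le J+\eta .$$
The first bound holds because short chords of $\mathcal M$ near $x_0$ are almost tangent. The second holds because $Dg$ is bounded and $Q_x$ is continuous in $x$.

Since the degree is nonzero, $Q_{x_0}g(B)$ contains a neighborhood of $0$. Since $g$ is odd, so does $Q_{x_0}g(-B)$. The area formula on these two caps gives, almost surely,
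$$\liminf_{\epsilon\to0}\ \frac1{\omega_d\epsilon^d}\int_{S^d}\mathbf 1\{|g|\le\epsilon\}\,(J+\eta)\ \ge\ \frac2{(1+\eta)^d}. \tag{5}$$

**Step 4: take expectations.** Fix $\theta$ and condition on $Z_\theta=z$ and $Z_{-\theta}=z'$. Almost surely $G$ is differentiable at both points. Then $Q_{f(\theta)}Dg(\theta)=AV_\perp$, where
$$A=\frac{Q_{G(z)}\big(DG(z)+DG(z')\big)}{\sqrt2}$$
is regarded as a $d\times\ell$ matrix and $V_\perp$ is an independent standard Gaussian $\ell\times d$ matrix. Therefore
$$\mathbb E[J\mid z,z']=\kappa_d\sqrt{\det AA^{\mathsf T}},\qquad \kappa_d=\frac{2^{d/2}\,\Gamma(\frac{d+1}2)}{\sqrt\pi}.$$
Here $\kappa_d$ is the mean absolute determinant of a standard Gaussian $d\times d$ matrix. By the AM–GM inequality, the triangle inequality and convexity,
$$\sqrt{\det AA^{\mathsf T}}\le\Big(\frac{\|A\|_F}{\sqrt d}\Big)^d\le\Big(\frac{s(z)+s(z')}{\sqrt2}\Big)^d\le 2^{d/2}\,\frac{s(z)^d+s(z')^d}2 .$$

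Multiply (5) by $\mathbf 1_{\Omega_R}$ and take expectations. For each $\theta$, bound $\mathbf 1_{\Omega_R}$ by $\mathbf 1\{|Z_\theta|,|Z_{-\theta}|\le R\}$ before conditioning. Fatou's lemma and the symmetry between $z$ and $z'$ give
$$\frac{2\,\mathbb P(\Omega_R)}{(1+\eta)^d}\le \mathrm{vol}(S^d)\,\liminf_{\epsilon\to0}\frac{\mathbb E\big[b(Z)\mathbf 1\{|Y-Y'|\le\epsilon\}\big]}{\omega_d\epsilon^d},$$
where $b(z)=\big(2^{d/2}\kappa_d\,s(z)^d+\eta\big)\mathbf 1\{|z|\le R\}$. This function is bounded because $G$ is locally Lipschitz, so (4) applies.

Since $\mathrm{vol}(S^d)=2\pi^{(d+1)/2}/\Gamma(\frac{d+1}2)$, we have $\mathrm{vol}(S^d)\,2^{d/2}\kappa_d=2(4\pi)^{d/2}$. Thus
$$\frac{2\,\mathbb P(\Omega_R)}{(1+\eta)^d}\le 2(4\pi)^{d/2}\,\mathbb E\big[\rho(Y)s(Z)^d\big]+\eta\,\mathrm{vol}(S^d)\int\rho^2 .$$
Letting $R\to\infty$ and $\eta\to0$ proves (1). Inequality (2) follows from $s\le L$ and $\mathbb E\rho(Y)=\int\rho^2$. The equality case is a Gaussian integral. ∎

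### A lemma on the largest coordinate

Theorems 2 and 6 use the following fact.

**Lemma 1.** *For $z\in\mathbb R^N$ with $N\ge2$, let $I(z)$ be the index of the largest coordinate and let $T(z)$ be the gap between the two largest. Then $T$ is $\sqrt2$-Lipschitz and vanishes wherever $I$ changes. Under $\gamma_N$, the index $I$ is uniform and independent of $T$, and $T$ has density at most*
$$\lambda_N=1+\sqrt{2\log(N+1)}.$$

*Proof.* The function $T$ is continuous and is piecewise a difference of two coordinates. Uniformity and independence follow from symmetry.

Condition on $I$ and on the other coordinates, and let $a$ be the largest of those. The top coordinate is then a Gaussian conditioned to exceed $a$. By the standard bound on Mills' ratio, its density is at most $1+\max(a,0)$. Finally, $\mathbb E\max(a,0)\le\mathbb E\max(0,Z_1,\dots,Z_N)\le\sqrt{2\log(N+1)}$. ∎

### Proof of Theorem 2

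By monotonicity in $q$, we may assume that $1<q<2$. We may also assume that $d=2$, since taking a product with the identity on $\mathbb R^{d-2}$ preserves the Lipschitz bound and adds a constant to $h_q$.

Work in the hyperbolic plane with origin $o$. Fix a large integer $\Lambda$, and put $N=\Lambda^2$ and $\lambda=\lambda_N$. Draw $N$ equally spaced rays from $o$, and let $\tau_i^t$ be the hyperbolic translation by distance $t$ along ray $i$. Let $H$ be the increasing radial map that sends $\gamma_2$ to the uniform distribution on the unit disc around $o$; it is Lipschitz. Define
$$G(z,v)=\tau_{I(z)}^{\Lambda T(z)}\big(H(v)\big),\qquad (z,v)\in\mathbb R^N\times\mathbb R^2 .$$
Each $\tau_i^0$ is the identity, and $\tau_i^t$ moves points of the disc at speed at most $\cosh1$. By Lemma 1, $G$ is $C\Lambda$-Lipschitz.

Given $z$, the output is uniform on the unit disc around $x=\tau_I^{\Lambda T}(o)$. Hence $\rho(y)$ is a constant times $\mathbb P(\mathrm{dist}(x,y)\le1)$. Let $u=\mathrm{dist}(o,y)$. This event requires two independent conditions:

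- $|\Lambda T-u|\le1$, which has probability at most $2\lambda/\Lambda$;
- ray $I$ makes an angle at most $Ce^{-u}$ with the direction of $y$, which has probability at most $C(e^{-u}+1/N)$.

So $\rho(y)\le C(\lambda/\Lambda)(e^{-u}+\Lambda^{-2})$. A generated sample has $u\ge\Lambda T-1$, and $\mathbb Ee^{-(q-1)\Lambda T}\le\lambda/((q-1)\Lambda)$. Therefore
$$\int\rho^q=\mathbb E\,\rho(G)^{q-1}\le C_q\Big(\frac\lambda\Lambda\Big)^{q-1}\Big(\frac\lambda\Lambda+\Lambda^{-2(q-1)}\Big).$$

Now shrink all distances in the plane by the factor $C\Lambda$. The generator becomes $1$-Lipschitz, and $\int\rho^q$ is multiplied by $(C\Lambda)^{2(q-1)}$. The new value is at most
$$C_q'\big(\lambda^q\Lambda^{q-2}+(\lambda/\Lambda)^{q-1}\big).$$
This tends to $0$ as $\Lambda\to\infty$, because $\lambda=O(\sqrt{\log\Lambda})$ and $1<q<2$. Hence $h_q\to\infty$. ∎

### Proof of Theorem 3

We use the same random sphere, and replace the area formula by a net argument.

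**Lemma 2.** *Let $F:\mathbb R^\ell\to\mathbb R$ be $\sigma$-Lipschitz, let $k\ge1$ and $0<\delta\le\sigma$, and let $W$ be a standard Gaussian $\ell\times(k+1)$ matrix. Suppose that*
$$n\ge C\,\frac\sigma\delta\sqrt{k\log\frac{2k\sigma}\delta}.$$
*There is a set $\mathcal N\subset S^k$ of at most $n^k$ points, depending only on $k$ and $n$, with the following property. With probability at least $7/8$, every $\theta\in S^k$ has some $\theta'\in\mathcal N$ with $|F(W\theta)-F(W\theta')|<\delta$.*

*Proof.* We bound the increments by the Maurey–Pisier argument [15]. Along a unit-speed great circle $\theta(t)$, the vectors $W\theta(t)$ and $W\dot\theta(t)$ are independent standard Gaussians. For smooth $F$, the derivative $\nabla F(W\theta)\cdot W\dot\theta$ is therefore conditionally a centered Gaussian of variance at most $\sigma^2$. Integrating along the circle and applying Jensen's inequality gives
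$$\mathbb E\,e^{a(F(W\theta)-F(W\theta'))}\le e^{a^2\sigma^2\mathrm{dist}(\theta,\theta')^2/2}\qquad(a\in\mathbb R).$$
This extends to Lipschitz $F$ by smoothing.

Cover $S^k$ by at most $n^k$ caps of radius $C_0/n$, and let $\mathcal N$ be their centers. By Dudley's tail bound [16, Theorem 8.1.6], the oscillation on one cap exceeds $C_1\sigma(\sqrt k+t)/n$ with probability at most $2e^{-t^2}$. Take $t^2=\log(16n^k)$ and a union bound. With probability at least $7/8$, all oscillations are at most $C_2\sigma\sqrt{k\log n}/n$. This is less than $\delta$ when $C$ is large. ∎

*Proof of Theorem 3.* Use $U,V,Z_\theta,g$ from the proof of Theorem 1, and put $W=[U\ V]$. Apply Lemma 2 on $S^{d+1}$ with $F=\mathrm{dist}(G(\cdot),\mathcal X)$ and $\delta=r/2$. By hypothesis, the probability that some net point has $F\ge r/2$ is at most $1/4$. So with probability at least $5/8$, the whole set $G(WS^{d+1})$ lies in the domain of $\Pi$.

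On this event, the map $\theta\mapsto\Pi(G(Z_\theta))$ is null-homotopic, because the sphere $\{(1,\theta)/\sqrt2\}$ bounds a cap in $S^{d+1}$. By (BU) and the bound on the fibers of $\Pi$, some $\theta$ has $|g(\theta)|\le D$.

Given $U$, the quantity $|g(\theta)|$ is a $\sqrt2L$-Lipschitz function of $V\theta$. Apply Lemma 2 again, now on $S^d$ with $\delta=r/2$. With probability at least $5/8-1/8=1/2$, one of at most $n^d$ fixed points $\theta'$ has $|g(\theta')|\le D+r/2$. Each $g(\theta')$ has the law of $G(Z)-G(Z')$, so a union bound finishes the proof. ∎

### Proof of Theorem 4

(i) Member $j$ has a density $\rho_j\le\rho/w_j$, which lies in $L^2$. By Theorem 1,
$$\sum_jw_j\,\mathbb E[\rho(G_j)s_j^d]\ge\sum_jw_j^2\,\mathbb E[\rho_j(G_j)s_j^d]\ge(4\pi)^{-d/2}\sum_jw_j^2 .$$
Finally, $\sum_jw_j^2\ge1/M$.

(ii) The set $G_j^{-1}(\mathcal X)$ is closed and has full Gaussian measure, so it is the whole latent space. By connectedness, $G_j$ takes values in a single component. The $M_k$ members with values in $\mathcal X_k$ form, after their weights are normalized, an ensemble with density $\rho_k$. Part (i) gives $L^{d_k}/V_k\ge(4\pi)^{-d_k/2}/M_k$. Round up and sum over $k$.

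(iii) We may assume that the divergence is finite. Then $P$ has a density $\rho\in L^2(\mathcal X)$, and all members take values in $\mathcal X$ as in (ii). Since $1+\chi^2=\mathrm{vol}(\mathcal X)\int\rho^2$, the claim follows from (i). ∎

### Proof of Corollary 1

It suffices to show that every coupling of $Y\sim P$ and $X\sim P_{\mathcal X}$ has
$$\varepsilon:=\mathbb P(|Y-X|\ge r/2)\ge n^{-d-1}/8 .$$
Suppose not. Extend the coupling to include the member that generated $Y$, and call a sample *bad* if $|Y-X|\ge r/2$.

Members with $w_j\ge1/(2M)$ have total weight at least $1/2$. One of them therefore produces bad samples with probability at most $2\varepsilon$. Theorem 3 applies to this member, so two independent samples $Y,Y'$ from it are within $D+r/2$ with probability at least $n^{-d}/2$.

If they are this close and $Y'$ is not bad, its partner $X'$ lies within $D+r$ of $Y$. This has probability at most $m/w_j\le2Mm$. The same holds with the roles exchanged, and both samples are bad with probability at most $4\varepsilon^2\le n^{-d}/4$. Hence $n^{-d}/2\le4Mm+n^{-d}/4$, which contradicts the assumption on $M$. ∎

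### Proof of Theorem 5

Let $\rho$ be the data density, and fix $\eta>0$.

**Lower bound.** By compactness, there is $\delta>0$ such that the following hold on $\mathcal X\cap B(x,\delta)$ for every $x\in\mathcal X$:

- the projection $Q_x$ is injective, with Jacobian at least $1/(1+\eta)$;
- the density $\rho$ is within a factor $1+\eta$ of $\rho(x)$.

Consider an exact ensemble of size $M$. The Gaussian Poincaré inequality gives $\mathbb E|G_j(Z)-G_j(Z')|^2\le2dL^2$. So there is $x_j\in\mathcal X$ with
$$\mathbb P\big(|G_j(Z)-x_j|\ge\delta\big)\le t_L:=2dL^2/\delta^2 .$$

Fix $a>0$. Apply (W) to the $L$-Lipschitz map $Q_{x_j}G_j$, adding unused latent coordinates if necessary. Some ball of radius $aL$ in $T_{x_j}\mathcal X$ receives mass at least $\gamma_d(B(0,a))$. Since $w_jP_{G_j}\le P_{\mathcal X}$,
$$w_j\big(\gamma_d(B(0,a))-t_L\big)\le(1+\eta)^2\rho(x_j)\,\omega_d(aL)^d .$$
On the other hand,
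$$\mathrm{vol}(\mathcal X)=\sum_jw_j\,\mathbb E\frac1{\rho(G_j(Z))}\le(1+\eta)\sum_j\frac{w_j}{\rho(x_j)}+\frac{t_L}{\min\rho}.$$
Combining the two and letting $L\to0$ gives
$$\liminf_{L\to0}L^dM(L)\ge\frac{\mathrm{vol}(\mathcal X)}{(1+\eta)^3}\cdot\frac{\gamma_d(B(0,a))}{\omega_da^d}.$$
The last ratio tends to $(2\pi)^{-d/2}$ as $a\to0$.

**Upper bound.** We use one known fact [17, 18]: the uniform distribution on a convex body of diameter $\Delta$ in $\mathbb R^d$ is the image of $\gamma_d$ under a $C_d\Delta$-Lipschitz map, where $C_d$ depends only on $d$.

Take a smooth triangulation of $\mathcal X$. Split each simplex into $d+1$ pieces according to its largest barycentric coordinate. Each piece is diffeomorphic to $[0,1]^d$, through $u\mapsto(1,u)/(1+\sum_i u_i)$. Compose this parametrization with the Knothe–Rosenblatt map of the cube, which is a smooth diffeomorphism for smooth positive densities. This writes $P_{\mathcal X}$ as a finite mixture of images of the uniform distribution on $[0,1]^d$, under smooth embeddings whose images overlap in null sets.

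Subdivide the cubes so that the derivative of each embedding is nearly constant on each subcube. On each subcube, change coordinates linearly so that the derivative at the center is an isometry. We obtain finitely many parallelepipeds $E_i\subset\mathbb R^d$ and embeddings $\Psi_i:E_i\to\mathcal X$ such that:

- $P_{\mathcal X}$ is a mixture of the images of the uniform distributions on the $E_i$;
- all singular values of $D\Psi_i$ lie in $[1/(1+\eta),\,1+\eta]$.

In particular, each $\Psi_i$ is $(1+\eta)$-Lipschitz and $\sum_i\mathrm{vol}(E_i)\le(1+\eta)^d\,\mathrm{vol}(\mathcal X)$. Translate the $E_i$ to be disjoint, and let $\Psi$ equal $\Psi_i$ on $E_i$. None of this depends on $L$.

Now cut the $E_i$ by a grid of side $h=\sqrt{2\pi}L/(1+\eta)$. For each grid cube $b+[0,h]^d$ contained in some $E_i$, use the member $\Psi(b+h\Phi(z))$. It is $L$-Lipschitz, because $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz.

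Only $O(h^{1-d})$ grid cubes meet the boundaries of the $E_i$. Subdivide each into a bounded number of smaller cubes, of diameter at most $L/((1+\eta)C_d)$, and intersect these with the $E_i$. The pieces of positive volume are convex bodies. By the fact above, the image of each under $\Psi$ is generated by one $L$-Lipschitz member.

Give every member the data mass of its piece. The resulting ensemble is exact, and its size is at most
$$(1+\eta)^{2d}\,\frac{\mathrm{vol}(\mathcal X)}{(2\pi L^2)^{d/2}}+O(L^{1-d}).$$
Since $\eta$ is arbitrary, both assertions follow. ∎

### Proof of Theorem 6

Center the ball at the origin, and pad the members to a common latent dimension. Put $N_0=\lceil2M/\varepsilon\rceil$ and give member $j$ a total of $n_j=\lceil w_jN_0\rceil$ slots. There are $N=\sum_jn_j\le N_0+M$ slots. Let $j(i)$ be the owner of slot $i$, and set $t=\varepsilon/(2\lambda_N)$. Define
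$$G(z,v)=\min\{1,T(z)/t\}\;G_{j(I(z))}(v),\qquad z\in\mathbb R^N .$$
By Lemma 1, $G$ is continuous, with Lipschitz constant at most $L+\sqrt2R/t$. This gives the stated bound.

Discard the latent points with $T<t$, which have probability at most $\varepsilon/2$. Using one more independent latent coordinate, keep each remaining point owned by $j$ with probability $w_jN_0/n_j$. The mass kept for member $j$ is $\mathbb P(T\ge t)\,w_jN_0/N$, which is proportional to $w_j$. The selection is independent of $v$, so the truncated law is exactly $\sum_jw_jP_{G_j}$. The total mass kept is at least $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$. ∎
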